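# Subcubic Dimension Dependence in Noisy Zeroth Order Optimization of Lipschitz Convex or Smooth Strongly Convex Costs: An Accelerated Kiefer-Wolfowitz Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ nodes, joined by an i.i.d. random network that is connected on average, minimize the average of smooth strongly convex costs on $\mathbb R^d$ using function values with sub-Gaussian noise. The best known query bounds grow as $d^2\min\{\kappa,d\}$, where $\kappa$ is the condition number. We lower this, up to logarithms, to $d^2\min\{\kappa,\ d^{1/4}\kappa^{1/2},\ d^{5/6}\}$. For known problem parameters, the method has linear speedup in $N$, and the network enters only through a transient. The core result is new even for one node: a $1$-Lipschitz convex function on the Euclidean unit ball can be minimized to accuracy $\epsilon$ with $\tilde O(d^{17/6}/\epsilon^2)$ evaluations with unit sub-Gaussian noise. The previous bound was $\tilde O(d^3/\epsilon^2)$. We do not prove a matching lower bound.

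## 1. Introduction

In distributed zeroth order optimization, networked nodes minimize a sum of local costs that they can only measure with noise. Sahu, Jakovetic, Bajovic and Kar [1] combined the Kiefer-Wolfowitz (KW) method [2] with consensus over random networks. They established the mean square error (MSE) rate $k^{-1/2}$ after $k$ time slots, and discussed its minimax optimality and its dependence on the dimension $d$.

The exponent of $k$ cannot be improved. The remaining question is the factor in front of it. For condition number $\kappa$, KW methods with random directions use a number of queries proportional to $d^2\kappa$. Methods that learn the shape of the cost use $d^3$, whatever $\kappa$ is. The cubic order looks natural, because a shape has $d^2$ parameters and a gradient has only $d$. We show that both approaches are suboptimal once $\kappa$ exceeds $\sqrt d$ by a power of $d$.

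The contributions are the following.

1. For Lipschitz convex costs on a Euclidean ball with sub-Gaussian noise, $\tilde O(d^{17/6}/\epsilon^2)$ queries suffice (Theorem 3.1).
2. For the costs and networks of [1], with sub-Gaussian noise and known parameters, the factor $\min\{\kappa,d\}$ can be replaced, up to logarithms, by
$$\chi(\kappa)=\min\{\kappa,\ d^{1/4}\kappa^{1/2},\ d^{5/6}\}$$
(Theorem 3.2).

We learn the shape only at a coarse accuracy, where it is cheap. In the learned metric, the set of near-minimizers may still be long, but we prove that its Gaussian width is small. We then give a method that profits from small width. It turns constant-step KW into a sampler, and accelerates it while a Brownian linear term is added to the cost. The resulting decrease of a free energy cancels the sampling noise that acceleration would otherwise accumulate.

We next compare with earlier work. Shamir [3] proved a lower bound of order $d^2/\epsilon^2$. It is attained for bounded $\kappa$; see [4], [5], and [6], [7] for distributed methods. Recent sharp rates under higher smoothness [8] are not jointly sharp in all problem parameters.

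Without dependence on conditioning, the best bound we know is $\tilde O(d^3/\epsilon^2)$, due to Lattimore and György [9] and, with constraints, Fokkema et al. [10]. Bubeck, Eldan and Lee [11] conjectured that $d^3/\epsilon^2$ is the optimal order for general convex costs. Theorem 3.1 shows that Lipschitz costs on a ball cannot force this order. Rajaraman [12] gives a lower bound of order $d^{5/2}/\epsilon^2$, up to logarithms, for that class.

Several ingredients are borrowed.

- Our first stage is a variant of the online Newton method of [9], and Lemma 3.3 is a form of its surrogate inequality. The width guarantee is new.
- That guarantee is an algorithmic relative of the $MM^*$ estimate in convex geometry [13], [14]. Its proof combines the polynomial approximation argument for $K$-convexity [13] with a covariance monotonicity for convex functions, as in [15].
- Estimating the gradient of a local free energy by Langevin steps appears in [16]. The measure being sampled is that of the restricted Gaussian oracle [17].
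- The outer loop is Nesterov's [18]. Random-walk perturbations are used in online learning [19]. We know of no earlier use of them to cancel noise in an accelerated method.

**Paper organization.** Section 2 gives the model and the algorithm. Section 3 states and proves the results. Section 4 compares rates, and Section 5 concludes.

**Notation.** Throughout, $d\ge2$, $\mathbb B$ is the Euclidean unit ball, and $Z,Z'$ are independent standard Gaussian vectors. The Euclidean and spectral norms are $\|\cdot\|$, and $\|x\|_A^2=x^\top Ax$. The Gaussian width is $w(K)=\mathbb E\sup_{x\in K}\langle Z,x\rangle$. We write $C$ for absolute constants, $a\lesssim b$ for $a\le Cb$, and $\tilde O$ to hide logarithmic factors.

## 2. Model, Algorithm, and Preliminaries

The nodes seek the minimizer $x^*$ of $\bar f=\frac1N\sum_{i=1}^Nf_i$. In each slot, node $i$ may make $2d$ queries to $f_i$ and send $d$ numbers to each current neighbor.

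**Assumption A1.** Each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\kappa=L/\mu$. For some $\varrho_0>0$, $\|\nabla f_i(0)\|\le\mu\varrho_0/2$ and $|f_i(0)|\le L\varrho_0^2$.

**Assumption A2.** The undirected communication graphs are i.i.d. and independent of the noise. Their Laplacians $\mathbf L(k)$ satisfy $\lambda_2:=\lambda_2(\mathbb E\mathbf L(k))>0$.

**Assumption A3.** A query returns the function value plus noise $v$. Given the query point and all earlier randomness, $\mathbb Ee^{sv}\le e^{s^2\sigma^2/2}$ for all $s$. Simultaneous queries are taken in a fixed order.

The parameters $N,\mu,L,\varrho_0,\lambda_2,\sigma$ are known. Assumption A3 is stronger than the second-moment condition in [1].

The network will solve a sequence of instances of a *core problem*: minimize a convex $1$-Lipschitz function $f_0$ on $\mathbb B$ to accuracy $\epsilon\in(0,1]$, under A3 with $\sigma=1$. For this problem, $x^*$ denotes a minimizer and $f^*$ the minimum. The next assumption is optional, and we put $\gamma=\infty$ when it is absent.

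**Assumption A4.** $\|x^*\|\le1/2$, and $f_0(x)-f^*\le\gamma\epsilon\|x-x^*\|^2$ on $\mathbb B$ for a known $\gamma\ge1$.

We first remove the constraint. For $t=\max\{1,\|x\|\}$, define
$$f(x)=f_0(x/t)+3(t-1)+1/t-1 .$$

This function is convex. By mollification it suffices to check this for smooth $f_0$. Outside $\mathbb B$, the second derivative along a direction with radial and tangential components $a,b$ is at least
$$\frac{2a^2}{t^3}+\frac{2b^2}t-\frac{2|ab|+b^2}{t^2}\ge0.$$
Across the sphere, the radial derivative jumps from at most $1$ to $2$.

Moreover, $f$ is $4$-Lipschitz and $f(x)\ge f_0(x/t)+2(t-1)$. One query to $f_0$ simulates one query to $f$, whose answer we denote by $\hat f$. It therefore suffices to minimize $f$ and project onto $\mathbb B$. Note that
$$K:=\{f\le f^*+\epsilon\}\subseteq\tfrac32\mathbb B .$$

Set $\ell=\lceil C_0\log(d/\epsilon)\rceil$, with $C_0$ a large absolute constant. The constants in our lemmas do not depend on $C_0$. A quantity is *negligible* if it is at most $(d\ell/\epsilon)^Ce^{-\ell/C}$ in magnitude. We write $\omega$ for such quantities. For large $C_0$ they are smaller than any fixed power of $\epsilon/(d\ell)$.

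### 2.1 Accelerated Kiefer-Wolfowitz type optimization

**Shape stage.** Given $r\in[1/d,1]$, put
$$R=d\ell^2,\quad\theta=\frac1{R\ell},\quad n=\Big\lceil\frac{d^2\ell^9r^2}{\epsilon^2}\Big\rceil,\quad\eta=\frac d{\sqrt{n\ell}},\quad\alpha=\frac{\eta\theta}3 .$$
Then
$$n\eta^2\ell=d^2,\qquad R^2r/\epsilon\le n\eta\le2R^2r/\epsilon,\qquad\alpha\le\ell^{-8}.\tag{1}$$

Start from $m_0=0$ and $A_0=dI$. At step $t<n$, draw standard Gaussian vectors $Z_1,\dots,Z_d$ and compute
$$Y_l=\hat f(m_t+A_t^{-1/2}Z_l)-\hat f(m_t),\qquad\hat g_t=\frac1d\sum_lY_lZ_l,\qquad\hat H_t=\frac1d\sum_lY_l(Z_lZ_l^\top-I),$$
$$m_{t+1}=m_t-\eta A_t^{-1/2}\hat g_t,\qquad A_{t+1}=A_t^{1/2}(I+\alpha\hat H_t)A_t^{1/2}.\tag{2}$$
If $A_{t+1}\not\succeq dI/2$, abort the run and output $0$. Otherwise the stage ends with $m_n$ and $A=3A_n$.

The remaining routines take a center $m$, a matrix $0\prec P\preceq I/(8d)$, and numbers $D,W$ with
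$$\max\{d,D\}\le W\le D\sqrt d\le(d\ell)^C.\tag{3}$$
These are chosen in Section 3.6. The routines work in the coordinates $P^{-1/2}(x-m)$, in which $f$ is $(2/\sqrt d)$-Lipschitz. Put
$$M=\Big\lceil\Big(\frac{dD^2}{W^2}\Big)^{1/3}\Big\rceil,\quad\lambda=\frac{M^2\epsilon}{\ell^2D^2},\quad\tau=\frac\epsilon{d\ell},\quad\beta=\frac{4\epsilon}{\pi\ell^2},\quad J=\Big\lceil\frac\ell{\beta\lambda}\Big\rceil .$$
By (3),
$$M\le2d^{1/3},\qquad\lambda\epsilon\le4/(d\ell^2).\tag{4}$$

**KW sampler with center $c$.** Start from $w_0=c$. At each step, draw a uniformly random orthonormal basis $u_1,\dots,u_d$ and compute
$$\frac{\hat f(w_t+\sqrt d\,u_l)-\hat f(w_t-\sqrt d\,u_l)}{2\sqrt\ell},\qquad l=1,\dots,d.$$
Clip each value to $[-1,1]$, and draw a sign $S_l$ with the clipped value as its mean. With fresh standard normals $\xi'_l$, set
$$w_{t+1}=w_t-\beta\lambda(w_t-c)-\sqrt{2\tau\beta}\sum_lS_l|\xi_l'|u_l.\tag{5}$$
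The *sample* is $w_J$. The *average* is $\bar w=J^{-1}\sum_{t=J}^{2J-1}w_t$.

**Accelerated stage.** Let $\zeta_t$ be a Brownian motion in $\mathbb R^d$ with covariance $4\ell\tau\lambda t\,I$, generated as time advances. Put
$$a_j=\frac j{8\lambda},\qquad B_j=\sum_{i\le j}a_i,\qquad x_0=z_0=0.$$
For $j=1,\dots,M$:

1. Set $y_j=(B_{j-1}x_{j-1}+a_jz_{j-1})/B_j$.
2. Draw $t_j\in[j-1,j]$ with density proportional to $e^{\ell t}$.
3. Let $\hat X_j$ be the KW sample with center $y_j-\zeta_{t_j}/\lambda$, and put $\hat G_j=\lambda(y_j-\hat X_j)$.
4. Set $x_j=y_j-\hat G_j/(2\lambda)$ and $z_j=z_{j-1}-a_j\hat G_j$.

The output is the average of one more KW run, with center $x_M-\zeta_M/\lambda$.

## 3. Performance Analysis

### 3.1 Main Results and Auxiliary Lemmas

**Theorem 3.1.** *Let $f_0$ be convex and $1$-Lipschitz on $\mathbb B$, and let A3 hold with $\sigma=1$. For $\epsilon,p\in(0,1)$, there is an algorithm that returns $x\in\mathbb B$ with $f_0(x)\le f^*+\epsilon$ with probability at least $1-p$, using at most*
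$$C\,\frac{d^{17/6}}{\epsilon^2}\log^C(d/\epsilon)\log^2(2/p)$$
*queries, all in $\mathbb B$. Under A4, $d^{17/6}$ can be replaced by $d^2\chi(\gamma)$.*

**Theorem 3.2.** *Let A1–A3 hold, and fix a target $\delta\in(0,\varrho_0^2]$. There is a distributed algorithm, coordinated by node 1, for which $\mathbb E\|x_i(k)-x^*\|^2\le\delta$ at every node after*
$$k\le C\log^C(d\kappa)\left[\frac{\sigma^2d\,\chi(\kappa)}{\mu^2N\delta^2}+\frac{Nd^3\kappa^2}{\lambda_2}\log^4\frac{2N\varrho_0^2}\delta\right]$$
*slots.*

For a horizon $k$ beyond the transient, the MSE is thus
$$\tilde O\left(\frac\sigma\mu\sqrt{\frac{d\,\chi(\kappa)}{Nk}}\right).$$

**Proof strategy and auxiliary lemmas.** Section 3.2 proves two inequalities for convex functions of Gaussian vectors. Section 3.3 shows that the shape stage makes both the radius and the width of $K$ at most $\tilde O(d)$. The radius bound alone would only give width $\tilde O(d^{3/2})$. Sections 3.4 and 3.5 show that radius $D$ and width $W$ lead to $\tilde O(d^{2/3}D^{4/3}W^{2/3}/\epsilon^2)$ queries, in place of the usual $dD^2/\epsilon^2$. Section 3.6 balances the stages and implements them on the network.

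### 3.2 Two Gaussian inequalities

**Lemma 3.3.** *Let $A\succeq dI/2$ and $\phi=\mathbb Ef(\cdot+A^{-1/2}Z)$. Put $g=\nabla\phi(m)$ and $H=\nabla^2\phi(m)$. If $\|x-m\|_A\le R\sqrt\ell$, then*
$$f(x)\ge\phi(m)+\langle g,x-m\rangle+\tfrac\theta3\|x-m\|_H^2-3\operatorname{tr}(A^{-1}H)-\omega .$$

*Proof.* Change coordinates so that $m=0$ and $A=I$. Then $f$ is $C$-Lipschitz and $0\preceq\nabla^2\phi\preceq CI$.

Let $\varphi$ be the Gaussian density, and let $\|b\|\le\ell^{-1/2}$. The inequality $e^t\le e+e^{1-\ell}e^{\ell t}$ gives
$$\varphi(z-b)\le e\,\varphi(z)+e^{1-\ell/2}\varphi(z-\ell b).$$
Integrating against the positive semidefinite measure $\nabla^2f$ yields, for every $y$,
$$\nabla^2\phi(y+b)\preceq e\nabla^2\phi(y)+\omega I.\tag{6}$$

Take $b=\theta x$. Convexity and Gaussian integration by parts give
$$f(x)\ge\mathbb E\big[f(b+Z)+\langle\nabla f(b+Z),x-b-Z\rangle\big]=\phi(b)+\langle\nabla\phi(b),x-b\rangle-\operatorname{tr}\nabla^2\phi(b).$$
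Here $\phi(b)\ge\phi(0)+\langle g,b\rangle$. By (6), $\operatorname{tr}\nabla^2\phi(b)\le3\operatorname{tr}H+\omega$ and
$$\langle\nabla\phi(b)-g,x-b\rangle\ge\frac{\theta(1-\theta)}e\|x\|_H^2-\omega.$$
Since $(1-\theta)/e\ge1/3$, the claim follows. ∎

For random vectors, write $\operatorname{cov}(U,V)=\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle$.

**Lemma 3.4.** *Let $\psi_1,\psi_2$ be convex, with Lipschitz constants $L_1,L_2$. Let $Q_i=\mathbb E[\nabla\psi_i(Z)Z^\top]\succeq0$ be their mean Hessians. Then*
$$\operatorname{tr}(Q_1Q_2)\le4\ell^2\big[\operatorname{cov}(\nabla\psi_1(Z),\nabla\psi_2(Z))+2^{-\ell}L_1L_2\big].$$

*Proof.* By mollification, assume that both functions are smooth. Let $Z_s=sZ+\sqrt{1-s^2}Z'$ and
$$u(s)=\operatorname{cov}(\nabla\psi_1(Z),\nabla\psi_2(Z_s)).$$
The Hermite expansion gives $u(s)=\sum_{i\ge1}c_is^i$, with $c_1=\operatorname{tr}(Q_1Q_2)$ and $\sum|c_i|\le L_1L_2$. Gaussian interpolation gives
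$$u'(s)=\mathbb E\operatorname{tr}\big(\nabla^2\psi_1(Z)\nabla^2\psi_2(Z_s)\big)\ge0.$$
Hence $0\le u\le u(1)$ on $[0,1]$.

The degree-$\ell$ Taylor polynomial of $u$ is therefore bounded in absolute value by $u(1)+2^{-\ell}L_1L_2$ on $[0,1/2]$. By Markov's inequality for polynomials, its derivative on this interval is at most $4\ell^2$ times that bound. Evaluate the derivative at $0$. ∎

### 3.3 Radius and width bounds

**Lemma 3.5.** *With probability at least $0.9$, the shape stage ends with $A\succeq dI$, and:*

*(a) $\inf_x\mathbb Ef(x+A^{-1/2}Z)\le f^*+C\epsilon/r$;*

*(b) $\|x-m_n\|_A\le CR$ for every $x\in K$;*

*(c) $w(A^{1/2}K)\le C\ell R$.*

*Proof.* Let $\phi_t,g_t,H_t$ be the quantities of Lemma 3.3 for $(m_t,A_t)$. Define
$$u_t=x^*-m_t,\quad v_t=A_t^{1/2}u_t,\quad h_t=\operatorname{tr}(A_t^{-1}H_t),\quad\bar A_t=dI+\alpha\sum_{s<t}H_s,$$
$$E_t=\bar A_t^{-1/2}(A_t-\bar A_t)\bar A_t^{-1/2}.$$
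Let $T$ be the first time at which $\|v_t\|>R\sqrt\ell$, or $\|E_t\|>1/2$, or $t=n$.

For $t<T$, the conditional means of $\hat g_t$ and $\hat H_t$ are $A_t^{-1/2}g_t$ and $A_t^{-1/2}H_tA_t^{-1/2}$. The norms of both estimates are at most $\max_l|Y_l|\,(1+\|[Z_1\cdots Z_d]\|^2/d)$. Each $Y_l$ has sub-Gaussian tails with an absolute constant, because $A_t\succeq dI/2$. Thus, conditionally on the past,
$$\mathbb E(\|\hat g_t\|^4+\|\hat H_t\|^4)\lesssim\ell^2.\tag{7}$$

*Step 1: the matrix error.* We have $E_{t+1}=Q_t(E_t+D_t)Q_t^\top$. Here $Q_t=\bar A_{t+1}^{-1/2}\bar A_t^{1/2}$ is a contraction, and $D_t$ is conditionally centered with $\mathbb E\|D_t\|^2\lesssim\alpha^2\ell$.

Uniform smoothness of the Schatten $p$-norm [20] states that, for $p\ge2$, fixed $E$ and centered $D$,
$$\mathbb E\|E+D\|_p^2\le\|E\|_p^2+(p-1)\mathbb E\|D\|_p^2.$$
For $p=2+\log d$, this norm is within a factor $e$ of the spectral norm. Therefore
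$$\mathbb E\|E_T\|^2\lesssim n\alpha^2\ell^2\le\ell^{-5}.$$
So $\|E_T\|\le1/2$ with probability at least $0.99$.

*Step 2: the traces.* For $t<T$, the Lipschitz bound gives $\|H_t\|\lesssim\|\bar A_t\|^{1/2}$ and $\alpha H_t\preceq\bar A_t$. The first inequality implies $\|\bar A_T\|^{1/2}\le\sqrt d+Cn\alpha$. The second then implies
$$\alpha\sum_{t<T}h_t\le2\alpha\sum_{t<T}\operatorname{tr}(\bar A_t^{-1}H_t)\le4\log\det(\bar A_T/d)\lesssim d\ell .$$
Hence $\eta\sum_{t<T}h_t\lesssim d\ell/\theta=R^2$.

*Step 3: the potential.* Put $q_t=-\langle g_t,u_t\rangle+3h_t+\omega$, with $\omega$ from Lemma 3.3. That lemma gives
$$q_t\ge\phi_t(m_t)-f^*+\tfrac\theta3\|u_t\|_{H_t}^2\ge0.\tag{8}$$
By (2),
$$\|v_{t+1}\|^2=(v_t+\eta\hat g_t)^\top(I+\alpha\hat H_t)(v_t+\eta\hat g_t),$$
where at time $T$ the left side is read as $u_T^\top A_Tu_T$.

The linear part of the increment is $2\eta\langle\hat g_t,v_t\rangle+\alpha v_t^\top\hat H_tv_t$. By (8), its conditional mean is at most $-\eta q_t+6\eta h_t+\omega$. Since $\alpha\|v_t\|\le\eta$, its conditional variances sum to at most $Cn\eta^2R^2\ell^2\lesssim R^4$. By (7), the absolute values of the other terms have total expectation at most $Cn\eta^2\ell=Cd^2$.

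Chebyshev's and Markov's inequalities now give, with probability at least $0.98$,
$$\|v_T\|^2+\eta\sum_{t<T}q_t\lesssim R^2.\tag{9}$$
For large $C_0$, (9) and Step 1 force $T=n$. They also give
$$A_t\preceq A\preceq\tfrac92\bar A_n\qquad(t\le n).$$
Using Doob's maximal inequality in place of Chebyshev's, we may include $\max_t\|v_t\|\lesssim R$ in the same event.

By convexity, the point $n^{-1}\sum_{t<n}m_t$ has $A^{-1}$-smoothed value at most $n^{-1}\sum_{t<n}\phi_t(m_t)$. Together with (1), (8) and (9), this proves (a).

*Step 4: stationarity.* Again by (2),
$$A_{t+1}u_{t+1}=A_tu_t+A_t^{1/2}(\eta\hat g_t+\alpha\hat H_tv_t+\alpha\eta\hat H_t\hat g_t).$$
Sum this identity and use the norm $\|\cdot\|_{\bar A_T^{-1}}$. These norms decrease with time, so the martingale part of the first two increments has second moment $O(n\eta^2\ell)=O(d^2)$. The last increments have total expected norm $O(n\alpha\eta\ell)=O(d)$. Both contributions are $O(R)$ with probability at least $0.98$.

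By Cauchy-Schwarz, (8) and (9),
$$\Big\|\alpha\sum_tH_tu_t\Big\|^2_{\bar A_n^{-1}}\le\alpha\sum_t\|u_t\|^2_{H_t}\lesssim R^2.$$
The two endpoint terms are also $O(R)$. We conclude that
$$\Big\|\eta\sum_tg_t\Big\|_{A^{-1}}\lesssim R.\tag{10}$$
From now on, fix an outcome for which all these bounds hold.

*Step 5: the radius.* Let $x\in K$, and suppose that $b=\|x-x^*\|_A\le R\sqrt\ell/2$. Lemma 3.3 applies to $x$ at every step and gives
$$\tfrac\theta3\|x-m_t\|^2_{H_t}\le\epsilon+q_t+\langle g_t,x^*-x\rangle.$$
Hence, by (1), (9) and (10),
$$b^2\lesssim d+\alpha\sum_t\big(\|x-m_t\|_{H_t}^2+\|u_t\|_{H_t}^2\big)\lesssim R^2+Rb.$$
So $b\lesssim R$. In particular, no point of $K$ has $b=R\sqrt\ell/2$. As $K$ is convex and contains $x^*$, no point of $K$ lies farther away either. This proves (b).

*Step 6: the width.* Use coordinates in which $x^*=0$ and $A=I$. Let $X(Z)\in K$ be the gradient of the support function of $K$, and put $Q=\mathbb E[XZ^\top]\succeq0$. Then
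$$w(K)=\operatorname{tr}Q\le\tfrac92\Big(\operatorname{tr}(A_0Q)+\alpha\sum_t\operatorname{tr}(H_tQ)\Big).$$
Since $A_0\preceq I$ and $\|X\|_{A_0}\le3\sqrt d$, the first trace is at most $3d$.

Let $Y=m_t+Z+(A_t^{-1}-I)^{1/2}Z'$ and $\psi_t(Z)=\mathbb E[f(Y)\mid Z]$. The convex function $\psi_t$ has mean gradient $g_t$ and mean Hessian $H_t$. Convexity of $f$ gives
$$\mathbb E\langle\nabla f(Y),X\rangle\le\mathbb E\big[f(X)-f(Y)+\langle\nabla f(Y),Y\rangle\big]\le\epsilon+\langle g_t,m_t\rangle+h_t\le\epsilon+q_t.$$
Apply Lemma 3.4 to $\psi_t$ and the support function:
$$\operatorname{tr}(H_tQ)\le4\ell^2\big(\epsilon+q_t-\langle g_t,\mathbb EX\rangle\big)+\omega.$$
Sum over $t$, using (1), (9), (10) and $\|\mathbb EX\|\lesssim R$. This gives $w(K)\lesssim d+\ell^2\theta R^2\lesssim\ell R$. ∎

### 3.4 Kiefer-Wolfowitz as a sampler

In this and the next subsection we use the coordinates $P^{-1/2}(x-m)$. Let $g(x)=\mathbb Ef(x+\sqrt d\,U)$, with $U$ uniform in $\mathbb B$. This function is convex and $(2/\sqrt d)$-Lipschitz, has a Lipschitz gradient, and satisfies $g\ge f$.

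**Lemma 3.6.** *Let $V(x)=g(x)+\frac\lambda2\|x-c\|^2$. The sampler (5) can be coupled with a vector $X$ of density proportional to $e^{-V/\tau}$ so that*
$$\mathbb E\|w_J-X\|^2\lesssim\frac\epsilon{d\lambda}.$$
*Moreover, $\mathbb EV(\bar w)\le\min V+C\epsilon$.*

*Proof. Step 1: exact Gaussian noise.* Put
$$a(u)=\tfrac12\big[f(w_t+\sqrt d\,u)-f(w_t-\sqrt d\,u)\big].$$
This function is odd and $2$-Lipschitz on the sphere, and $|a|\le2$. The spherical Poincaré inequality gives $\mathbb Ea(u)^2\le4/(d-1)$, as in [5]. The divergence theorem gives $\mathbb E\sum_la(u_l)u_l=\sqrt d\,\nabla g(w_t)$.

Condition on the basis and on everything before the $l$-th pair of queries. By A3, clipping has a negligible effect, so $S_l$ has mean $b_l=a(u_l)/\sqrt\ell+\omega$. Thus $S_l|\xi'_l|$ has density $\varphi(s)(1+b_l\operatorname{sign}s)$. Its relative entropy with respect to $\varphi$ is at most $b_l^2$.

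Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian [21] gives a coupled standard normal $\xi_l$, independent of the conditioning, with
$$\mathbb E(S_l|\xi_l'|-\xi_l)^2\le2b_l^2.$$
The vector $\Xi_t=\sum_l\xi_lu_l$ is therefore standard Gaussian and independent of the past. Since $\beta=4\tau d/(\pi\ell)$, recursion (5) becomes
$$w_{t+1}=w_t-\beta\big(\lambda(w_t-c)+\upsilon_t\big)-\sqrt{2\tau\beta}\,\Xi_t,$$
where, conditionally on the past,
$$\mathbb E\upsilon_t=\nabla g(w_t)+\omega,\qquad\mathbb E\|\upsilon_t\|^2\lesssim1/d.$$

*Step 2: coupling.* Run the stationary diffusion $dX_s=-\nabla V(X_s)\,ds-\sqrt{2\tau}\,d\mathcal B_s$, whose Brownian increments over successive intervals of length $\beta$ are $\sqrt\beta\,\Xi_t$.

Integration by parts gives $\mathbb E\langle\nabla V(X_s),X_s-c\rangle=\tau d$. With (4), this implies
$$\lambda^2\mathbb E\|X_s-c\|^2+\mathbb E\|\nabla V(X_s)\|^2\lesssim1/d.\tag{11}$$

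Consider one step, and shift the diffusion's clock so that the step starts at time $0$. Put $\Delta_t=w_t-X_0$. Strong convexity gives
$$\langle\Delta_t,\nabla V(w_t)-\nabla V(X_s)\rangle\ge\tfrac\lambda2\|\Delta_t\|^2+V(X_s)-V(X_0)-\langle X_s-X_0,\nabla V(X_s)\rangle.$$
The two function values have equal means. By reversibility and (11),
$$\mathbb E\langle X_s-X_0,\nabla V(X_s)\rangle=\mathbb E\langle X_0-X_s,\nabla V(X_0)\rangle\lesssim s/d.$$

The Gaussian increments cancel in $\Delta_{t+1}$. The remaining increment has second moment at most $C\beta^2(1/d+\lambda^2\mathbb E\|\Delta_t\|^2)$. As $\beta\lambda$ is small by (4),
$$\mathbb E\|\Delta_{t+1}\|^2\le(1-\beta\lambda/2)\,\mathbb E\|\Delta_t\|^2+C\beta^2/d.$$
The initial error is bounded by (11). For $t\ge J$, it follows that $\mathbb E\|\Delta_t\|^2\lesssim\beta/(d\lambda)$. This proves the first claim.

*Step 3: the average.* Let $x_V$ minimize $V$. Integration by parts gives $\lambda\mathbb E\|X_s-x_V\|^2\le\tau d$. Hence $\mathbb E\|w_J-x_V\|^2\lesssim\epsilon/\lambda$. For $t\ge J$, expanding the square gives
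$$\mathbb E\|w_{t+1}-x_V\|^2\le\mathbb E\|w_t-x_V\|^2-2\beta\,\mathbb E[V(w_t)-\min V]+C\beta\epsilon.$$
Sum over $J\le t<2J$, and use convexity and $J\beta\lambda\ge1$. ∎

### 3.5 Acceleration under a Brownian tilt

**Lemma 3.7.** *Suppose that (3) holds, $K\subseteq D\mathbb B$, $w(K)\le W$, and $\min g\le f^*+C\epsilon$. Then the output of the accelerated stage satisfies $\mathbb Ef(\bar w)-f^*\lesssim\epsilon$. The stage uses at most*
$$C\ell^5d^{2/3}D^{4/3}W^{2/3}/\epsilon^2$$
*queries.*

*Proof.* There are $O(dMJ)=O(\ell^5dD^2/(M\epsilon^2))$ queries, which gives the stated count.

Normalize $f^*=0$, and let $x^\circ$ minimize $g$. Since $f(x^\circ)\lesssim\epsilon$, convexity gives $\|x^\circ\|\lesssim D$.

*Step 1: the free energy.* Put $\rho^2=\tau/\lambda$ and
$$g_\zeta(x)=g(x)+\langle\zeta,x-x^\circ\rangle,\qquad\mathcal F(y,\zeta)=-\tau\log\mathbb Ee^{-g_\zeta(y+\rho Z)/\tau}.$$
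Let $\pi_{y,\zeta}$ be the measure of Lemma 3.6 with center $y-\zeta/\lambda$. Denote its mean by $p=p(y,\zeta)$ and its covariance by $\Sigma$. Differentiation gives
$$\nabla_y\mathcal F=\lambda(y-p),\quad\nabla_y^2\mathcal F=\lambda I-\lambda^2\Sigma/\tau,\quad\nabla_\zeta\mathcal F=p-x^\circ,\quad\nabla^2_\zeta\mathcal F=-\Sigma/\tau.$$
Convolutions of log-concave functions are log-concave, so $\mathcal F$ is convex in $y$. It follows that $\Sigma\preceq\rho^2I$. Thus $\mathcal F$ is $\lambda$-smooth in $y$, and concave and $(1/\lambda)$-smooth in $\zeta$.

The Gibbs variational formula reads
$$\mathcal F(y,\zeta)=\min_\pi\big\{\mathbb E_\pi g_\zeta+\tau\,\mathrm{KL}\big(\pi\,\|\,\mathcal N(y,\rho^2I)\big)\big\}.$$
Test it with $\mathcal N(x^\circ,\min\{\epsilon,\rho\}^2I)$, whose relative entropy at $y=x^\circ$ is $O(d\ell)$. For a lower bound, use Jensen's inequality and $\mathrm{KL}\ge\|p-y\|^2/(2\rho^2)$ at the minimizer. We obtain, for every $y$ and $\zeta$,
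$$\mathcal F(x^\circ,\zeta)\le C\epsilon,\qquad\mathcal F(y,\zeta)\ge g_\zeta(p)+\tfrac\lambda2\|p-y\|^2.\tag{12}$$

*Step 2: the tilt is small on $K$.* For $t\le M$, each coordinate of $\zeta_t$ has standard deviation at most
$$\sqrt{4\ell\tau\lambda M}=\frac{2M^{3/2}\epsilon}{\ell D\sqrt d}\lesssim\frac\epsilon{\ell W}.$$
By Gaussian concentration and $D\le W$,
$$\sup_{x\in K}|\langle\zeta_t,x-x^*\rangle|\le\epsilon/2$$
except with negligible probability. On this event, convexity gives $|\langle\zeta_t,x-x^*\rangle|\le\frac12\max\{\epsilon,f(x)\}$ for all $x$. Also $\mathbb E\langle\zeta_t,x^*-x^\circ\rangle=0$.

Let $X$ be any random vector, possibly dependent on $\zeta_t$, whose second moment is polynomial in $d\ell/\epsilon$. Applying Hölder's inequality on the exceptional event, we get
$$\mathbb Eg_{\zeta_t}(X)\ge\tfrac12\mathbb Ef(X)-\epsilon.\tag{13}$$

All iterates, their Gibbs means and the output have such moments. This follows from (11), the proof of Lemma 3.6, and the linear updates of the outer loop. In particular, (12) and (13) give
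$$\mathbb E\mathcal F(x_j,\zeta_j)\ge-\epsilon.\tag{14}$$

*Step 3: the tilt pays for the sampling noise.* Fix $j$, and put
$$G=\nabla_y\mathcal F(y_j,\zeta_{t_j}),\qquad G^+=\nabla_y\mathcal F(y_j,\zeta_j),\qquad\Gamma=\mathbb E\big[\mathcal F(y_j,\zeta_{t_j})-\mathcal F(y_j,\zeta_j)\big].$$
By Lemma 3.6, $\hat G_j=G+\xi+e$. Here $\xi=\lambda(p-X)$ for an exact sample $X$, and $\mathbb E\|e\|^2\lesssim\lambda\epsilon/d$. Given the history before this sampler run, $\xi$ is centered and independent of later Brownian increments.

The point $y_j$ is determined by time $j-1$. Let $v(t)$ be the expected trace of the covariance of $\pi_{y_j,\zeta_t}$. Itô's formula gives
$$\Gamma=2\ell\lambda\int_{j-1}^j\mathbb P(t_j\le t)\,v(t)\,dt.$$
The density of $t_j$ equals $\ell\,\mathbb P(t_j\le t)+\ell/(e^\ell-1)$. Since $v(t)\le d\rho^2$,
$$\mathbb E\|\xi\|^2=\lambda^2\,\mathbb Ev(t_j)\le\lambda\Gamma/2+\omega.\tag{15}$$

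Next, $\Gamma$ is the expected Bregman divergence of the convex, $(1/\lambda)$-smooth function $-\mathcal F(y_j,\cdot)$ between $\zeta_j$ and $\zeta_{t_j}$. This divergence is at least $\lambda/2$ times the squared difference of the gradients. Hence
$$\mathbb E\|G^+-G\|^2\le2\lambda\Gamma.\tag{16}$$

The vectors $\xi$ and $G^+-G$ are uncorrelated. Combining (15), (16) and $\|a+b\|^2\le\frac43\|a\|^2+4\|b\|^2$ gives
$$\mathbb E\|\hat G_j-G^+\|^2\le\tfrac{10}3\lambda\Gamma+C\lambda\epsilon/d.$$
Smoothness in $y$ gives
$$\begin{aligned}\mathcal F(x_j,\zeta_j)-\mathcal F(y_j,\zeta_j)&\le-\frac{\langle G^+,\hat G_j\rangle}{2\lambda}+\frac{\|\hat G_j\|^2}{8\lambda}\\&\le-\frac{\|\hat G_j\|^2}{8\lambda}+\frac{\|\hat G_j-G^+\|^2}{4\lambda}.\end{aligned}$$
In expectation, the last term is at most $\frac56\Gamma+C\epsilon/d$, while the tilt lowers the free energy by $\Gamma$. Therefore
$$\mathbb E\mathcal F(x_j,\zeta_j)\le\mathbb E\mathcal F(y_j,\zeta_{t_j})-\frac{\mathbb E\|\hat G_j\|^2}{8\lambda}+\frac{C\epsilon}d.\tag{17}$$
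The sampling variance no longer appears as an error term.

*Step 4: the accelerated potential.* Convexity at the tilt $\zeta=\zeta_{t_j}$ gives
$$B_j\mathcal F(y_j,\zeta)\le B_{j-1}\mathcal F(x_{j-1},\zeta)+a_j\mathcal F(x^\circ,\zeta)+a_j\langle G,z_{j-1}-x^\circ\rangle.$$
Concavity in the tilt gives $\mathbb E\mathcal F(x_{j-1},\zeta_{t_j})\le\mathbb E\mathcal F(x_{j-1},\zeta_{j-1})$.

Define
$$\Psi_j=B_j\,\mathbb E\mathcal F(x_j,\zeta_j)+\tfrac12\mathbb E\|z_j-x^\circ\|^2.$$
Expand the last square, and use (12), (17) and $a_j^2\le B_j/(4\lambda)$:
$$\begin{aligned}\Psi_j-\Psi_{j-1}&\le Ca_j\epsilon+CB_j\epsilon/d-a_j\mathbb E\langle e,z_{j-1}-x^\circ\rangle\\&\le\frac1{2M}\mathbb E\|z_{j-1}-x^\circ\|^2+\frac{CB_M\epsilon}M.\end{aligned}$$
The second line uses Young's inequality, $a_j\le2B_M/M$ and $M^2\le4d$.

By (14), $\frac12\mathbb E\|z_{j-1}-x^\circ\|^2\le\Psi_{j-1}+B_M\epsilon$. Thus
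$$\Psi_j\le(1+1/M)\Psi_{j-1}+CB_M\epsilon/M.$$
Since $\Psi_0\lesssim D^2\lesssim B_M\epsilon$, we obtain $\mathbb E\mathcal F(x_M,\zeta_M)\le C\epsilon$.

In the final sampler run, $V(x)$ equals $g_{\zeta_M}(x)+\frac\lambda2\|x-x_M\|^2$ up to a constant. Lemma 3.6 and (12) give $\mathbb Eg_{\zeta_M}(\bar w)\le C\epsilon$. Now apply (13). ∎

### 3.6 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Take
$$16P=r^2A^{-1}+s^2I,$$
with the following parameters. When $r=0$, the shape stage is skipped.

| Range | $r$ | $s^2$ | $m$ | $D$ | $W$ |
|---|---|---|---|---|---|
| $\gamma\le\sqrt d$ | $0$ | $(d\gamma\ell)^{-1}$ | $0$ | $6/s$ | $D\sqrt d$ |
| $\sqrt d<\gamma\le d^{7/6}$ | $\gamma^{1/4}d^{-3/8}$ | $(d\gamma\ell)^{-1}$ | $0$ | $6/s$ | $\min\{D\sqrt d,C\ell R/r\}$ |
| $\gamma>d^{7/6}$ | $d^{-1/12}$ | $0$ | $m_n$ | $CR/r$ | $\min\{D\sqrt d,\ell D\}$ |

Work on the event of Lemma 3.5. Then $P\preceq I/(8d)$. Condition (3) holds, using $\gamma r^2\le d$ in the middle row. The radius and width hypotheses of Lemma 3.7 follow from $K\subseteq\frac32\mathbb B$ and Lemma 3.5, because linear contractions do not increase Gaussian width.

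It remains to bound $\min g$. In the original coordinates,
$$\mathbb Ef(x^*+sZ)\le f^*+C\epsilon.$$
This is trivial for $s=0$. Otherwise it follows from A4, since $x^*+sZ$ leaves $\mathbb B$ with negligible probability.

Let $x'$ be the point constructed for Lemma 3.5(a), and put $y=x^*+\frac r2(x'-x^*)$. Spherical means of a convex function increase with the radius, and $\mathbb E\|Z\|\ge\sqrt d/2$. Hence, by convexity,
$$\begin{aligned}g(y)&\le\mathbb Ef(y+2P^{1/2}Z)\\&\le\tfrac12\mathbb Ef\big(x^*+r(x'-x^*+A^{-1/2}Z)\big)+\tfrac12\mathbb Ef(x^*+sZ')\le f^*+C\epsilon.\end{aligned}$$

So Lemma 3.7 applies. The two stages together use
$$\tilde O\big((d^3r^2+d^{2/3}D^{4/3}W^{2/3})/\epsilon^2\big)$$
queries. In the three rows, the numerator is $\tilde O(d^2\gamma)$, $\tilde O(d^{9/4}\gamma^{1/2})$ and $\tilde O(d^{17/6})$ respectively.

By Markov's inequality, a run has error at most $C\epsilon$ with probability at least $1/2$. Make $O(\log(2/p))$ runs and project their outputs onto $\mathbb B$. Evaluate each output $O(\epsilon^{-2}\log(2/p))$ times, and keep the one with the lowest empirical mean. Finally, divide $\epsilon$ by a constant, which multiplies $\gamma$ by a constant. ∎

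*Proof of Theorem 3.2. Restarts.* Put $\varrho_j=2^{-j}\varrho_0$, and let $S$ be the smallest integer with $14\varrho_S^2\le\delta$. Node 1 starts from $c_0=0$. At stage $j<S$, it applies Theorem 3.1 to
$$f_0(x)=\frac{\bar f(c_j+\varrho_jx)}{2L\varrho_j^2},\qquad\epsilon=\frac1{64\kappa},\quad\gamma=16\kappa,\quad p_j=8^{j-S}.$$
It sets $c_{j+1}=c_j+\varrho_jx$, where $x\in\mathbb B$ is the output.

If $\|c_j-x^*\|\le\varrho_j/2$, then $f_0$ is $1$-Lipschitz on $\mathbb B$ and satisfies A4. This condition holds for $j=0$ by A1. By strong convexity, a successful stage gives $\|c_{j+1}-x^*\|\le\varrho_{j+1}/2$. The number of evaluations in stage $j$ is
$$Q_j\lesssim d^2\chi(\kappa)\kappa^2\log^C(d\kappa)\,(S-j)^2.$$

*One evaluation.* Node 1 floods the query point. Every node queries its cost there for
$$b_j=\max\Big\{1,\Big\lceil\frac{\sigma^2}{dNL^2\varrho_j^4}\Big\rceil\Big\}$$
slots. It averages the answers and rounds the result at random, without bias, to an adjacent integer multiple of $L\varrho_j^2$. The network average of these values, divided by $2L\varrho_j^2$, evaluates $f_0$ with noise satisfying A3 for $\sigma=1$.

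The nodes run consensus on the integers, using the matrices $I-\mathbf L(k)/N$. Since $0\preceq\mathbf L(k)\preceq NI$, the expected squared disagreement contracts by $1-\lambda_2/N$ per slot. All query points have norm at most $2\varrho_0$, so the initial expected squared disagreement is $O(N^216^j)$. Once the disagreement has norm below $1/(2N)$, node 1 recovers the integer sum exactly.

The same estimate bounds the flooding time. If consensus started from the first coordinate vector is within distance less than $1/N$ of its mean, then all entries are positive, so every node has been reached.

Thus $O\big(\frac N{\lambda_2}(S+\log(NQ_j))\big)$ communication slots per evaluation make the total probability of a communication failure in stage $j$ at most $p_j$.

*Error and time.* If stage $j$ is the first to fail, then $\|c_S-x^*\|\le\frac52\varrho_j$. Hence
$$\mathbb E\|c_S-x^*\|^2\le\tfrac14\varrho_S^2+\sum_{j<S}2p_j\cdot\tfrac{25}4\varrho_j^2\le13\varrho_S^2.$$
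Node 1 finally floods $c_S$, with failure probability at most $4^{-S}$. A node that is not reached outputs $0$. Every node then has MSE at most $14\varrho_S^2\le\delta$.

Apart from rounding, the sampling times $Q_jb_j$ sum to at most
$$C\log^C(d\kappa)\,\frac{\sigma^2d\chi(\kappa)}{\mu^2N\delta^2}\sum_{i\ge1}i^216^{-i}.$$
This is the first term of the theorem. The communication and rounding slots are bounded by the second. ∎

## 4. Rate Comparison

The table gives the leading total number of queries needed for MSE $\delta$ under A1–A3. The unit is $\sigma^2/(\mu^2\delta^2)$, and logarithms are omitted.

| Condition number | Best earlier bound | Theorem 3.2 |
|---|---|---|
| $\kappa\le d^{1/2}$ | $d^2\kappa$ | $d^2\kappa$ |
| $d^{1/2}\le\kappa\le d$ | $d^2\kappa$ | $d^{9/4}\kappa^{1/2}$ |
| $d\le\kappa\le d^{7/6}$ | $d^3$ | $d^{9/4}\kappa^{1/2}$ |
| $\kappa\ge d^{7/6}$ | $d^3$ | $d^{17/6}$ |

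The largest gain is a factor $d^{1/4}$, at $\kappa=d$. The logarithmic factors in our analysis are large, and we make no claim about performance in small dimension.

## 5. Conclusion

With sub-Gaussian noise, Lipschitz convex costs on a ball and smooth strongly convex costs can be minimized with a leading query count that is subcubic in the dimension. For the latter class, the usual KW dependence on the condition number is suboptimal once $\kappa$ exceeds $\sqrt d$ by a power of $d$. The improvement holds, with linear speedup after a transient, over every i.i.d. undirected network that is connected on average.

The exact exponent for Lipschitz costs, between $5/2$ and $17/6$, remains open. So do extensions to arbitrary convex domains, to noise with only a finite variance, and to cumulative regret.
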